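\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{IDENTICAL PLAYERS CHOOSE DIFFERENT TIME SCALES\\ IN STOCHASTIC GAME DYNAMICS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Langevin game dynamics of Marsili and Zhang each player has an adjustment rate and a noise strength. We let identical players choose both, and ask whether they choose the same time scale. We consider stable quadratic games with a global interaction and independent noises, with a convex cost for lowering one's temperature and a logarithmic cost of speed. Under an explicit condition on the game, and when speed is cheap enough, there is a Nash equilibrium in which the $n$ players occupy $n$ widely separated time scales. If the utility is linear in the aggregate, as in the Cournot game, this is the only pure equilibrium up to relabelling. For the linear Cournot game with an entropic cost of precision we then let $n\to\infty$ at any fixed positive cost of speed. All equilibria, pure or mixed, converge to a single limit. In this limit the tail of the distribution of rates lies between two power laws, the mean rate is infinite, and the spectrum of the price is within constant factors of $1/f$ at all frequencies above the lowest allowed rate.
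\end{abstract}

\section{Introduction}

The participants in a market act on very different time scales. A model which needs this diversity, for example to produce long memory in prices, usually takes it as an input. It is natural to ask whether competition alone can create it.

The stochastic dynamics of Marsili and Zhang \cite{MZ,MZ97} is a good setting for this question. Player $i$ follows the gradient of his utility at a rate $\Gamma_i$ and is perturbed by a noise of strength $D_i$. Ref.~\cite{MZ} computes the fluctuations around a Nash equilibrium when the rates are nearly equal, and sets aside a power law distribution of time scales as possibly unrealistic. Its conclusions propose a second game, in which $(D_i,\Gamma_i)$ is itself the strategy and precision has an entropic cost. That game, which we call the \emph{meta-game}, is not analysed there.

We ask whether identical players choose the same time scale in the meta-game. There is a good reason to expect that they do. The ratio $T_i=D_i/\Gamma_i$ acts as a temperature. In the games considered below, players at a common temperature settle in a Gibbs state which does not depend on the rates at all. Speed then seems worthless, and if it has a price everybody should be as slow as possible.

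This expectation is wrong. The errors of a slow player are partly absorbed by the others, so he can afford to be hot. A hot player creates fluctuations from which a faster one can profit. For quadratic games with independent noises, and with a cost $\lambda\log\Gamma_i$ for rates $\Gamma_i\ge1$, we prove the following.

\begin{enumerate}
\item Fix $n$ and assume condition (H) of Section~\ref{model}. For small $\lambda$ the meta-game has a strict Nash equilibrium in which each player is faster than the next by a factor of order $1/\lambda$. We compute its rates and temperatures to leading order (Theorem~\ref{th1}a).
\item If in addition the utility is linear in the aggregate, there is no other pure equilibrium, apart from relabellings (Theorem~\ref{th1}b).
\item In the Cournot game this hierarchy gives unequal incomes to identical firms. Letting $\lambda\to0$ and then $n\to\infty$, incomes follow a shifted exponential law for an entropic cost of precision, and a shifted Pareto law for a power cost (Section~\ref{example}).
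\item In the Cournot game with entropic cost, for every fixed $\lambda>0$, all pure and mixed equilibria have the same limit as $n\to\infty$. The limiting price spectrum satisfies $c/\omega\le S(\omega)\le C/\omega$ for all $\omega\ge1$ (Theorem~\ref{th2}).
\item In that limit the rates form an infinite discrete ladder. The fraction of players faster than $\gamma$ lies between $c\gamma^{-\mu}$ and $C\gamma^{-\mu'}$, where $\mu'>0$ and $\mu\in(0,\frac12)$ solves $\tan\pi\mu=\pi(\mu+\lambda)$. We do not prove that $\mu'$ can be taken equal to $\mu$.
\end{enumerate}

Section~\ref{review} reviews related work and Section~\ref{model} defines the meta-game. Section~\ref{fluct} studies the stationary state for arbitrary rates. Section~\ref{cheap} treats cheap speed and Section~\ref{many} treats many players. We end with some open points.

\section{Learning rules and time scales}
\label{review}

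\subsection{Games about how to learn}

Kolumbus and Nisan \cite{KN} study meta-games in which users choose the payoff parameters that they report to their learning algorithms. Closest to our setting is the work of Ashkenazi-Golan, Plumb, Possnig and Zhang \cite{APPZ}. There two firms choose the learning rates of a deterministic gradient dynamics, and are paid the discounted profit along its transient. Here the transient plays no role, there are $n$ players, and the rates matter only because each player also chooses his noise. Costly control of one's own mistakes was studied, for evolutionary dynamics, by van Damme and Weibull \cite{vDW}.

Symmetric players are known to take asymmetric roles in other models. In the timing games of Hamilton and Slutsky \cite{HS} two firms may sort themselves into a leader and a follower. In financial markets, Huang and Yueshen \cite{HY} study the joint purchase of speed and information. Crouzet, Dew-Becker and Nathanson \cite{CDN} exhibit an equilibrium in which traders specialize in single frequencies of an exogenous fundamental. In our model there is no fundamental: all fluctuations are generated by the players.

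\subsection{Many time scales in statistical mechanics}

Langevin systems with several temperatures on prescribed, widely separated time scales are known as multibath models \cite{CK,CCKM}. Lemma~\ref{lem1} below is a Gaussian form of their nested stationary state. It is also classical that a suitable superposition of relaxation processes gives $1/f$ noise \cite{DH} or long memory \cite{Granger}. In all of these works the distribution of time scales is assumed. What is new here, to our knowledge, is that it is derived as the outcome of a game, together with the uniqueness of that outcome.

\section{The model}
\label{model}

As in \cite{MZ}, there are $n\ge2$ players with utilities $u_i=-B(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$. We take $B$ to be a quadratic polynomial and place the Nash equilibrium at the origin. Writing $B_{j,k}$ for the partial derivatives of $B$, set
\[
g=B_{2,0}+\frac{B_{1,1}}n,\qquad \beta=\frac{B_{1,1}}n+\frac{B_{0,2}}{n^2},\qquad \alpha=g+\beta,\qquad \chi=\frac{B_{0,2}}{n^2}.
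\]
The parameter $h$ of \cite{MZ} is $n\beta$. Up to a constant and a linear term of zero stationary mean, both of which we drop,
\begin{equation}
u_i=-\frac\alpha2x_i^2-\beta x_iX_i-\frac\chi2X_i^2,\qquad X_i=\sum_{j\ne i}x_j .
\label{util}
\end{equation}
We assume that $\beta\neq0$ and that the equilibrium is stable, $g>0$ and $g+n\beta>0$. The matrix $A=gI+\beta\one\one^T$ is then positive definite, and the dynamics is
\begin{equation}
\dot x_i=-\Gamma_i(Ax)_i+\eta_i,\qquad \avg{\eta_i(t)\eta_j(t')}=2\Gamma_iT_i\,\delta_{ij}\,\delta(t-t').
\label{lang}
\end{equation}
Thus $D_i=\Gamma_iT_i$, and there is no common noise. Brackets denote stationary averages. The covariance is linear in the temperatures, so
\[
\avg{u_i}=\sum_jM_{ij}(\Gamma)\,T_j .
\]

In the meta-game player $i$ chooses $\Gamma_i\ge1$ and $T_i>0$, and receives
\begin{equation}
U_i=\avg{u_i}+\phi(T_i)-\lambda\log\Gamma_i,\qquad\lambda>0 .
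\label{meta}
\end{equation}
The lowest allowed rate fixes the unit of time. The cost of precision is $-\phi$. We assume that $\phi$ is smooth, with $\phi''<0$, $\phi'(0+)=\infty$ and $\phi'(\infty)=0$. The choice $\phi=\kappa\log T$ gives the dependence $\kappa\log D_i$ suggested in \cite{MZ}, which leaves the dependence on $\Gamma_i$ open. For $a>0$ let
\[
\Phi(a)=\max_T\,[\phi(T)-aT],
\]
and let $\tau(a)$ be the maximizer. Then $\Phi'=-\tau$, the function $\tau$ is strictly decreasing, and $\Phi$ is strictly convex.

Suppose that $k-1$ players respond instantly to player $i$ and that the rest are frozen. Then $X_i=-r_kx_i$ and $(Ax)_i=d_kx_i$, with
\[
r_k=\frac{(k-1)\beta}{g+(k-1)\beta},\qquad d_k=\alpha-\beta r_k=g+\frac{g\beta}{g+(k-1)\beta}.
\]
The variance of $x_i$ is $T_i/d_k$, and his own noise costs him $a_kT_i$, where
\begin{equation}
a_k=\frac{\alpha/2-\beta r_k+\chi r_k^2/2}{d_k}.
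\label{ak}
\end{equation}
We assume that
\begin{equation}
a_k>0\quad(1\le k\le n),\qquad a_k\ne a_{k+1}\quad(1\le k<n).
\tag{H}
\end{equation}
In words, noise is costly at every rank, and adjacent ranks are not equivalent.

The numbers $d_k$ are positive and strictly decreasing, and $1/d_n=(A^{-1})_{ii}$. If $B_{0,2}=0$ then $a_k=1-\alpha/(2d_k)$, so (H) reduces to $a_n>0$. This holds whenever $B_{1,1}>0$ and $B_{2,0}\ge0$, since then $d_n>g\ge\alpha/2$. Cournot games with linear demand and linear or convex quadratic costs are therefore covered. For the guessing game of \cite{MZ} one has $\chi=\beta^2/\alpha$ and $a_k=d_k/(2\alpha)$, so (H) holds there as well.

\section{Fluctuations for arbitrary rates}
\label{fluct}

Let $\sigma_{ij}=\avg{x_ix_j}$ and $\theta_{ij}=\Gamma_i/(\Gamma_i+\Gamma_j)$. Dividing the Lyapunov equation of (\ref{lang}) by $\Gamma_i+\Gamma_j$ gives
\begin{equation}
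\theta_{ij}(A\sigma)_{ij}+\theta_{ji}(A\sigma)_{ji}=T_i\,\delta_{ij}.
\label{lyap}
\end{equation}
Let $\Theta$ be the closure of the set of all arrays $\theta$. It is compact. At a point of $\Theta$ the players are split into ordered \emph{classes}. Ratios of rates are finite within a class, and $\theta_{ij}=1$ if $i$ is in a faster class than $j$.

\begin{lemma}
\label{lem1}
Eq.~(\ref{lyap}) has a unique symmetric solution at every point of $\Theta$. Hence the $M_{ij}$ are rational functions of $\theta$ without poles on $\Theta$. The solution is the covariance of a sum $\sum_\cl x^\cl$ of independent vectors, one for each class. If $m$ players are faster than the class $\cl$, then:
\begin{itemize}
\item on $\cl$, the vector $x^\cl$ is the stationary state of (\ref{lang}) for the players of $\cl$ alone, with $\beta$ replaced by $g\beta/(g+m\beta)$;
\item each faster player has coordinate $-\frac{\beta}{g+m\beta}\sum_{j\in\cl}x^\cl_j$;
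\item each slower player has coordinate $0$.
\end{itemize}
\end{lemma}

\begin{proof}
For a single class this is the usual Lyapunov equation of a stable linear system. Otherwise let $F$ be the fastest class and $R$ the remaining players. Regard a symmetric $\sigma$ as a bilinear form $\avg{\cdot\,\cdot}$ on linear functions of $x$, and put $\xi=x_F+A_{FF}^{-1}A_{FR}x_R$. Then
\[
(Ax)_F=A_{FF}\,\xi,\qquad (Ax)_R=A_{RF}\,\xi+\tilde Ax_R,
\]
where $\tilde A$ is the Schur complement of $A_{FF}$. The equations with $i\in F$ and $j\in R$ say that $\avg{\xi x_R^T}=0$. Given this, those with $i,j\in F$ are (\ref{lyap}) for $\avg{\xi\xi^T}$ with the matrix $A_{FF}$. Those with $i,j\in R$ are (\ref{lyap}) for $\avg{x_Rx_R^T}$ with the matrix $\tilde A$. We conclude by induction on the number of classes. Indeed, eliminating $m$ players from $Ax$ gives each of them the stated coordinate and replaces $\beta$ by $g\beta/(g+m\beta)$. Rationality follows from Cramer's rule.
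\end{proof}

The next lemma describes what happens when one player overtakes another. Suppose that the opponents of a player lie in $n-1$ distinct classes, with temperatures $t_1,\dots,t_{n-1}$ from the fastest to the slowest. Let $w_l(T)$ be his average utility when he has temperature $T$ and is alone at rank $l$, that is, with $l-1$ faster opponents. By Lemma~\ref{lem1}, $w_l$ is affine in $T$ with slope $-a_l$.

\begin{lemma}
\label{lem2}
If he shares a class with the $l$-th opponent, and $\vartheta$ is the opponent's share of their total rate, his average utility is $(1-\vartheta)w_l(T)+\vartheta w_{l+1}(T)$. Moreover
\begin{equation}
w_{l+1}(T)-w_l(T)=(a_l-a_{l+1})(T-t_l).
\label{swap}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem1}, only the component of the shared class depends on $\vartheta$. Let $d$ and $e$ be the diagonal and off-diagonal entries of its matrix. Solving (\ref{lyap}) gives
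\[
\sigma_{12}=-\frac{e\,[\vartheta T+(1-\vartheta)t_l]}{d^2-e^2},\qquad d\sigma_{11}=T-e\sigma_{12},\qquad d\sigma_{22}=t_l-e\sigma_{12}.
\]
So the utility is affine in $\vartheta$, with a slope which is a constant multiple of $T-t_l$. By continuity on $\Theta$, its values at $\vartheta=0$ and $\vartheta=1$ are $w_l$ and $w_{l+1}$. Comparing the coefficients of $T$ identifies the constant.
\end{proof}

Finally, we need a monotonicity property which holds at all finite rates.

\begin{lemma}
\label{lem3}
Consider (\ref{lang}) with a positive definite matrix $A=gI+b\one\one^T$, $b\ne0$, and write $\sigma_{ii}=\sum_jK_{ij}T_j$. Then $K_{ij}\ge0$ and $\sum_jK_{ij}=(A^{-1})_{ii}$. For $j\ne i$,
\begin{equation}
K_{ij}=\frac{b^2}\pi\int_0^\infty\frac{2\Gamma_j}{g^2\Gamma_j^2+\omega^2}\,\frac{d\omega}{|b+(g+\ii\omega/\Gamma_i)Y_i|^2},\qquad Y_i=1+b\sum_{l\ne i}\frac{\Gamma_l}{g\Gamma_l+\ii\omega},
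\label{K}
\end{equation}
and $K_{ij}$ is strictly increasing in $\Gamma_i$.
\end{lemma}

\begin{proof}
$K_{ij}$ is the variance of $x_i$ when only the noise $\eta_j$ acts, at unit temperature, so it is nonnegative. The sum rule holds because $\sigma=A^{-1}$ solves (\ref{lyap}) when all temperatures equal $1$. In Fourier space, (\ref{lang}) reads $(g\Gamma_l+\ii\omega)x_l=-b\Gamma_l\sum_mx_m+\eta_l$. With only $\eta_j$ present this gives
\[
x_i=-\frac{b\,\eta_j}{(g\Gamma_j+\ii\omega)\,[b+(g+\ii\omega/\Gamma_i)Y_i]},
\]
which proves (\ref{K}). The denominator in (\ref{K}) equals
\[
|b+gY_i|^2+\frac{2}{\Gamma_i}\,(-b\,\omega\im Y_i)+\frac{\omega^2|Y_i|^2}{\Gamma_i^2}.
\]
Since $-b\,\omega\im Y_i=b^2\omega^2\sum_{l\ne i}\Gamma_l/(g^2\Gamma_l^2+\omega^2)>0$, it is strictly decreasing in $\Gamma_i$.
\end{proof}

When $B_{0,2}=0$ we have $u_i=\frac\alpha2x_i^2-x_i(Ax)_i$. The diagonal of (\ref{lyap}) then gives
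\begin{equation}
\avg{u_i}=\frac\alpha2\sigma_{ii}-T_i=-a_nT_i+\frac\alpha2\sum_{j\ne i}K_{ij}\,(T_j-T_i).
\label{flow}
\end{equation}
A player gains from those who are hotter than he is and loses on account of those who are colder. By Lemma~\ref{lem3}, both effects grow with his speed.

\section{Equilibria when speed is cheap}
\label{cheap}

Put $\tau_k=\tau(a_k)$ and $f_k=(a_k-a_{k+1})(\tau_{k+1}-\tau_k)$. By (H), and because $\tau$ is decreasing, $f_k>0$.

\begin{theorem}
\label{th1}
Assume (H). There is $\lambda_0>0$, depending on $n$, $B$ and $\phi$, such that the following holds for $0<\lambda<\lambda_0$.

(a) The meta-game has a strict pure Nash equilibrium with
\begin{equation}
\Gamma_n=1,\qquad \frac{\Gamma_{k+1}}{\Gamma_k}=\frac{k\lambda}{f_k}+O(\lambda^2),\qquad T_k=\tau_k+O(\lambda).
\label{ladder}
\end{equation}

(b) If $B_{0,2}=0$, its $n!$ relabellings are the only pure Nash equilibria.
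\end{theorem}

We first solve the first order conditions for well separated rates. We then check that the solution is stable against all deviations, and finally exclude rates which are not well separated.

\subsection{The first order conditions}
\label{foc}

Order the players by decreasing rate and put $\rho_k=\Gamma_{k+1}/\Gamma_k$ for $1\le k<n$. Terms containing $\rho_0$ or $\rho_n$ are to be omitted below. For $k<l$,
\[
\theta_{lk}=\frac{\rho_k\cdots\rho_{l-1}}{1+\rho_k\cdots\rho_{l-1}}.
\]
By Lemma~\ref{lem1}, the $M_{ij}$ are therefore analytic in $\rho$ near $\rho=0$, where $-M_{kk}=a_k$. At an equilibrium with small $\rho$, the choice of temperature gives $T_k=\tau(-M_{kk}(\rho))$.

Let $p_k(\rho)=-\partial\avg{u_k}/\partial\rho_k$ and $q_k(\rho)=-\partial\avg{u_{k+1}}/\partial\rho_k$. The derivatives are taken at fixed temperatures and then evaluated at the temperatures just found. When only $\rho_k$ is nonzero, Lemma~\ref{lem2} applies. It has $\vartheta=\rho_k/(1+\rho_k)$ for player $k$ and $\vartheta=1/(1+\rho_k)$ for player $k+1$. Hence
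\begin{equation}
p_k(0)=q_k(0)=f_k .
\label{pq}
\end{equation}
Since $\Gamma_k\partial_{\Gamma_k}=\rho_{k-1}\partial_{\rho_{k-1}}-\rho_k\partial_{\rho_k}$, we have
\[
\Gamma_k\frac{\partial U_k}{\partial\Gamma_k}=p_k\rho_k-q_{k-1}\rho_{k-1}-\lambda .
\]
For $k=n$ this is negative, which forces $\Gamma_n=1$. The other players have $\Gamma_k>1$, so
\begin{equation}
p_k(\rho)\,\rho_k-q_{k-1}(\rho)\,\rho_{k-1}=\lambda,\qquad 1\le k<n .
\label{system}
\end{equation}
At $\rho=0$ the Jacobian of the left side is triangular, with diagonal entries $f_k>0$. By the inverse function theorem there is a fixed neighbourhood of $0$ in which (\ref{system}) has exactly one solution for each small $\lambda$. Summing the equations gives $f_k\rho_k=k\lambda+O(\lambda^2)$, which is (\ref{ladder}).

\subsection{Global stability}

We now prove Theorem~\ref{th1}a. If it fails, then along a sequence $\lambda\to0$ some player $k$ has a different strategy, with rate $\gamma$, which does at least as well. His optimal temperature at a given rate is unique, so $\gamma\ne\Gamma_k$.

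Pass to a subsequence along which the deviating profile converges in $\Theta$. The opponents become completely separated, so the limit is one of the profiles of Lemma~\ref{lem2}, with
\[
t_l=\tau_l\quad(l<k),\qquad t_l=\tau_{l+1}\quad(l\ge k).
\]
In particular $-M_{kk}$ has a limit which is at least $\min_la_l>0$. We may therefore optimize his temperature. Let
\[
v(\gamma)=\Phi(-M_{kk})+\sum_{j\ne k}M_{kj}T_j
\]
be the resulting payoff before the cost of speed. Since $\gamma\ge1$ and $\lambda\log\Gamma_k\to0$, we have $\lim v(\gamma)\ge\lim v(\Gamma_k)$.

Let $v_l=\max_T[w_l(T)+\phi(T)]$, so that $\lim v(\Gamma_k)=v_k$. By (\ref{swap}),
\[
v_{l+1}-v_l=\Phi(a_{l+1})-\Phi(a_l)+(a_{l+1}-a_l)\,t_l .
\]
For $l<k$ we have $t_l=-\Phi'(a_l)$, and the right side is positive by strict convexity. For $l\ge k$ we have $t_l=-\Phi'(a_{l+1})$, and it is negative for the same reason. So $v_k>v_l$ for all $l\neq k$. In a shared class the payoff is at most $(1-\vartheta)v_l+\vartheta v_{l+1}<v_k$. Hence, in the limit, the deviating player is again alone at rank $k$.

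It follows that all the ratios $\rho$ tend to zero, uniformly as his rate runs between $\Gamma_k$ and $\gamma$. On this interval, by (\ref{pq}) and the envelope theorem,
\begin{align*}
\frac{d^2v}{d(\log\gamma)^2}&=\rho_{k-1}\,\partial_{\rho_{k-1}}v+\rho_k\,\partial_{\rho_k}v+O\big((\rho_{k-1}+\rho_k)^2\big)\\
&=-(f_{k-1}+o(1))\,\rho_{k-1}-(f_k+o(1))\,\rho_k<0 .
\end{align*}
So $v-\lambda\log\gamma$ is strictly concave in $\log\gamma$ there. At $\Gamma_k$ its derivative vanishes if $k<n$. If $k=n$ the derivative is negative and $\gamma>\Gamma_n=1$. In both cases $\gamma$ does strictly worse, a contradiction. \qed

\subsection{No two players share a time scale}

We now prove Theorem~\ref{th1}b. Let $B_{0,2}=0$, and take any pure equilibria along a sequence $\lambda\to0$. By (\ref{flow}) and Lemma~\ref{lem3}, $-M_{ii}=1-\frac\alpha2K_{ii}$ lies in $[a_n,1]$. So the temperatures stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which the temperatures and $\theta\in\Theta$ converge.

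Suppose that a class $\cl$ of the limit has at least two members, and let $i$ be its coldest member. Let him double his rate and change his temperature to $T'$. The extra cost of speed is $\lambda\log2\to0$. By continuity on $\Theta$, this deviation cannot be profitable in the limit. Neither can a change of temperature alone, so $T_i$ is optimal in the limit.

Changing the temperature alone therefore changes his payoff by $o(T_i-T')$. Doubling the rate leaves the classes as they are, and affects only the component $x^\cl$ of Lemma~\ref{lem1}. By the first equality in (\ref{flow}), and Lemma~\ref{lem3} applied to $\cl$, the total gain is
\[
\frac\alpha2\sum_{j\in\cl,\ j\ne i}\Delta K_{ij}\,(T_j-T')+o(T_i-T'),\qquad \Delta K_{ij}>0 .
\]
Since $T_j\ge T_i$, this is positive for $T'$ slightly below $T_i$, a contradiction.

All classes are thus singletons. Hence, for small $\lambda$, every pure equilibrium has its ratios $\rho$ in the neighbourhood of Section~\ref{foc}, where the solution is unique. \qed

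\subsection{An example}
\label{example}

Take the Cournot game $u_i=x_i(1-\bar x)$ of \cite{MZ}, for which $g=\beta=1/n$. Measure deviations from equilibrium in units of $\sqrt n$ and time in units of $n$. This leaves $\Gamma_i$, $T_i$ and $\avg{u_i}$ unchanged, and gives $g=\beta=1$:
\begin{equation}
\dot x_i=\Gamma_i(P-x_i)+\eta_i,\qquad u_i=x_iP,\qquad P=-\sum_jx_j .
\label{cournot}
\end{equation}
Here $P$ is $\sqrt n$ times the deviation of the price, and $a_k=1/(k+1)$.

In the limit $\lambda\to0$, Lemma~\ref{lem1} shows that player $j$ contributes $\tau_j/(j(j+1))$ to $\avg{P^2}$. Each faster player earns exactly this amount from him. The income of player $k$, measured from its noiseless value, is therefore
\begin{equation}
\avg{u_k}=\sum_{j>k}\frac{\tau_j}{j(j+1)}-\frac{\tau_k}{k+1}.
\label{income}
\end{equation}

For the entropic cost $\phi=\kappa\log T$, the unique pure equilibrium has
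\[
T_k\to\kappa(k+1),\qquad \frac{\Gamma_{k+1}}{\Gamma_k}\sim k(k+1)(k+2)\frac\lambda\kappa,\qquad \avg{u_k}\to\kappa(H_n-H_k-1),
\]
where $H_k=1+\frac12+\dots+\frac1k$. The $k$-th time scale contributes $\kappa/k$ to the variance of $P$. As $n\to\infty$, the fraction of firms with income above $w\ge-\kappa$ tends to $e^{-1-w/\kappa}$.

For the power cost $\phi=-T^{-q}/q$ with $q>0$, we have $\tau_k=(k+1)^{1/(1+q)}$. If $k/n\to z\in(0,1]$, then (\ref{income}) gives
\[
n^{q/(1+q)}\avg{u_k}\to\frac1q\,z^{-q/(1+q)}-\frac{1+q}q .
\]
This is a shifted Pareto law with exponent $1+1/q$. Ref.~\cite{MZ} compares the large Gaussian fluctuations at a competitive equilibrium with Pareto's law. In the meta-game the law itself appears, for time averaged incomes.

\section{Many players}
\label{many}

The threshold $\lambda_0$ of Theorem~\ref{th1} depends on $n$. We now fix $\lambda>0$ and let $n\to\infty$, for the Cournot game (\ref{cournot}) with $\phi=\log T$. A general $\kappa$ is recovered by rescaling $T$ and replacing $\lambda$ by $\lambda/\kappa$.

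We allow mixed equilibria, with finite expected payoffs. In these, each player draws $(\Gamma_i,T_i)$ once, independently of the others, and $\E$ denotes the average over the draws. For given draws the power spectrum of $P$ is
\[
S_n(\omega)=\frac{N}{|Y|^2},\qquad N=\sum_j\frac{2\Gamma_jT_j}{\Gamma_j^2+\omega^2},\qquad Y=1+\sum_j\frac{\Gamma_j}{\Gamma_j+\ii\omega}.
\]
For a probability measure $\nu$ on $[1,\infty)$ define
\begin{equation}
y(s)=\int\frac{\Gamma\,d\nu(\Gamma)}{\Gamma+s},\qquad S(\omega)=\frac1{|y(\ii\omega)|^2}\int\frac{2\Gamma y(\Gamma)}{\Gamma^2+\omega^2}\,d\nu(\Gamma).
\label{yS}
\end{equation}
Throughout this section $c$ and $C$ are positive constants which depend only on $\lambda$.

\begin{theorem}
\label{th2}
Fix $\lambda>0$. For each $n$ the meta-game has a Nash equilibrium, possibly mixed. There is a probability measure $\nu$, depending only on $\lambda$, with the following properties.

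(a) Along every sequence of pure or mixed equilibria with $n\to\infty$, the empirical distribution of $(\Gamma_i,T_i/n)$ converges in probability to the law of $(\Gamma,y(\Gamma))$ under $\nu$. For each $\omega$, $S_n(\omega)\to S(\omega)$ in probability.

(b) $c/\omega\le S(\omega)\le C/\omega$ for all $\omega\ge1$.

(c) The support of $\nu$ is a sequence $\gamma_1<\gamma_2<\cdots$ tending to infinity, with $\gamma_{l+1}\le C\gamma_l$.

(d) Let $\mu\in(0,\frac12)$ solve $\tan\pi\mu=\pi(\mu+\lambda)$. There is $\mu'>0$ such that
\[
c\,\gamma^{-\mu}\le\nu\big((\gamma,\infty)\big)\le C\gamma^{-\mu'}\qquad(\gamma\ge1).
\]
In particular the mean rate is infinite.
\end{theorem}

We first show that every limit point solves a mean field problem. We then prove (b)--(d) for every solution of that problem, and finally show that it has only one.

\subsection{The mean field limit}
\label{limit}

Let $N_i$ and $Y_i$ be $N$ and $Y$ with player $i$ removed, and let $N_i^0$ be $N_i$ with all temperatures set to $1$. By (\ref{K}) and (\ref{flow}), if he plays $(\gamma,T)$ his average utility is $G_i(\gamma)-b_i(\gamma)T$, where
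\begin{align*}
G_i(\gamma)&=\frac1\pi\int_0^\infty\frac{N_i\,d\omega}{|1+(1+\ii\omega/\gamma)Y_i|^2},\\
b_i(\gamma)&=\frac1{n+1}+\frac1\pi\int_0^\infty\frac{N^0_i\,d\omega}{|1+(1+\ii\omega/\gamma)Y_i|^2}.
\end{align*}
By Lemma~\ref{lem3}, $b_i$ is increasing and lies in $[\frac1{n+1},1]$. Temperatures outside $[1,n+1]$ are therefore strictly dominated. Once they are removed, $0\le G_i\le n+1$, and rates with $\lambda\log\gamma>n+1$ are strictly dominated by $\gamma=1$. What remains is a game with compact strategy sets and continuous payoffs. It has a mixed equilibrium by Glicksberg's theorem \cite{Glick}.

\emph{Tightness.} In equilibrium $T_i=1/\E b_i(\Gamma_i)$, where the average is over the opponents. Also $\sum_i\avg{u_i}=-\avg{P^2}\le0$. Averaging over everybody, we get $\sum_i\E G_i(\Gamma_i)\le n$. A player could switch to $\gamma=1$ at the same temperature, so $\lambda\,\E\log\Gamma_i\le\E G_i(\Gamma_i)$. Thus
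\begin{equation}
\frac1n\sum_i\E\log\Gamma_i\le\frac1\lambda .
\label{tight}
\end{equation}
The law of $(\Gamma_i,T_i/n)$, averaged over $i$, is therefore tight. Pass to a subsequence along which it converges to a law $m$, and let $\nu$ be the first marginal of $m$. By independence, the empirical distribution converges to $m$ in probability. For each $\omega$, in probability,
\[
\frac Yn\to y(\ii\omega),\qquad \frac N{n^2}\to\int\frac{2\Gamma t}{\Gamma^2+\omega^2}\,dm(\Gamma,t),\qquad\frac{N_i^0}n\to-\frac{2\im y(\ii\omega)}\omega .
\]
Removing one player changes these quantities by $O(1/n)$. Let $\hat S$ be the resulting limit of $S_n$.

\emph{Domination.} Complex numbers in one quadrant satisfy $|\sum z_j|\ge\sum|z_j|/\sqrt2$. Put $Q=\sum_{j\ne i}\Gamma_j/|\Gamma_j+\ii\omega|$, so that $Q^2\le2|Y_i|^2$ and $Q\ge(n-1)/|1+\ii\omega|$. Then
\[
N_i^0\le\frac{2Q}{|1+\ii\omega|}\le\frac{2Q^2}{n-1}\le\frac{4|Y_i|^2}{n-1}.
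\]
Also $\re[(1+\ii\omega/\gamma)Y_i]\ge0$. So the integrands of $G_i$ and of $nb_i$ are at most $12L_\gamma(\omega)$, where
\[
L_\gamma(\omega)=\frac{\gamma^2}{\gamma^2+\omega^2}.
\]
In particular $\hat S\le12$.

\emph{Best responses.} By dominated convergence, uniformly in $i$ and locally uniformly in $\gamma$,
\[
\E G_i(\gamma)\to\frac1\pi\int_0^\infty L_\gamma\hat S\,d\omega,\qquad
n\,\E b_i(\gamma)\to1+\frac2\pi\int_0^\infty L_\gamma\im\frac1{y(\ii\omega)}\,\frac{d\omega}\omega=\frac1{y(\gamma)}.
\]
The last equality is the Poisson formula for
\[
\frac{1/y(s)-1}{s}=\frac{\int(\Gamma+s)^{-1}d\nu}{\int\Gamma(\Gamma+s)^{-1}d\nu},
\]
which is analytic and bounded by $\sqrt2$ for $\re s\ge0$, by the quadrant inequality.

The best payoff at rate $\gamma$ is $\E G_i(\gamma)-\log\E b_i(\gamma)-1-\lambda\log\gamma$. Every point $(\Gamma,t)$ in the support of $m$ is a limit of best responses. Hence $t=y(\Gamma)$, so that $\hat S=S$. Moreover, \emph{every point in the support of $\nu$ maximizes over $[1,\infty)$ the function}
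\begin{equation}
V(\gamma)=G(\gamma)+\log y(\gamma)-\lambda\log\gamma,\qquad G(\gamma)=\frac1\pi\int_0^\infty L_\gamma S\,d\omega .
\label{V}
\end{equation}
By (\ref{tight}), the support also contains a point below or at $e^{1/\lambda}$. From now on $\nu$ is any such limit point.

\subsection{The spectrum}

Put $\psi(\omega)=\omega S(\omega)$ and
\[
I(\omega)=\int\min\Big(\frac\Gamma\omega,\frac\omega\Gamma\Big)\,y(\Gamma)\,d\nu(\Gamma).
\]
The quadrant inequality gives $y(\omega)/\sqrt2\le|y(\ii\omega)|\le\sqrt2\,y(\omega)$. So $\psi$ is within absolute constant factors of $I/y^2$. Since $y$ decreases and $\omega y(\omega)$ increases, we have:
\begin{equation}
\text{if $\omega$ changes by a factor at most $K$, then $\psi$ changes by a factor at most $CK^3$.}
\label{reg}
\end{equation}
Consequently
\begin{equation}
\gamma G'(\gamma)=\frac2\pi\int_0^\infty\frac{\gamma^2\omega^2}{(\gamma^2+\omega^2)^2}\,\psi(\omega)\,\frac{d\omega}\omega\ \ge\ c\,\psi(\gamma).
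\label{Gp}
\end{equation}
Let $\gamma$ be in the support of $\nu$ and let $K\ge1$. From $V(K\gamma)\le V(\gamma)$ and $y(K\gamma)\ge y(\gamma)/K$ we obtain
\begin{equation}
c\int_\gamma^{K\gamma}\psi\,\frac{d\omega}\omega\le G(K\gamma)-G(\gamma)\le(1+\lambda)\log K .
\label{arb}
\end{equation}
With $K=2$ and (\ref{reg}), this shows that $\psi\le C$ on the support.

\emph{Nobody is the fastest.} For $\gamma$ in the support let
\[
m_-=\frac1\gamma\int_{[1,\gamma]}\Gamma\,d\nu,\qquad m_+=\nu\big((\gamma,\infty)\big).
\]
Then $\frac12(m_-+m_+)\le y(\gamma)\le m_-+m_+$. Suppose that $m_-\ge Km_+$. For $\gamma\le\omega\le K\gamma$ we then have
\[
y(\omega)\le\frac{2m_-\gamma}\omega,\qquad I(\omega)\ge y(\gamma)\,\frac{m_-\gamma}\omega\ge\frac{m_-^2\gamma}{2\omega},
\]
so $\psi(\omega)\ge c\,\omega/\gamma$. By (\ref{arb}), $c(K-1)\le(1+\lambda)\log K$, which fails for a large $K$ depending only on $\lambda$. Therefore $m_+\ge c\,y(\gamma)$, and the support is unbounded.

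The function $V$ is real analytic on $(0,\infty)$, and is not constant because it diverges at $0$. Its level sets are thus discrete. The support is a sequence $\gamma_l\to\infty$, with $\gamma_1\le e^{1/\lambda}$. The tail of $\nu$ is constant between consecutive atoms, and $y(\omega)\ge\frac12\nu([\omega,\infty))$. Hence
\begin{equation}
c\,y(\omega)\le\nu\big((\omega,\infty)\big)\le2y(\omega)\quad(\omega>0),\qquad y(\gamma_{l+1})\ge c\,y(\gamma_l).
\label{tail}
\end{equation}

\emph{There are no large gaps.} For $\gamma_l\le\omega\le\gamma_{l+1}$ we have
\[
I(\omega)\le\frac{\gamma_l}\omega I(\gamma_l)+\frac\omega{\gamma_{l+1}}I(\gamma_{l+1}).
\]
Using (\ref{tail}) and the bound on the support, we get
\begin{equation}
\psi(\omega)\le C\Big(\frac{\gamma_l}\omega+\frac\omega{\gamma_{l+1}}\Big).
\label{gap}
\end{equation}
Together with $S\le12$, this gives $\psi(\omega)\le C\min(1,\omega)$ for all $\omega>0$. Next, $V(\gamma_{l+1})=V(\gamma_l)$ and $y$ decreases, so
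\[
\lambda\log\frac{\gamma_{l+1}}{\gamma_l}\le G(\gamma_{l+1})-G(\gamma_l)\le\frac1\pi\int_0^\infty\min\Big(1,\frac{\omega^2}{\gamma_l^2},\frac{\gamma_{l+1}^2}{\omega^2}\Big)\,\psi\,\frac{d\omega}\omega\le C .
\]
The last step uses (\ref{gap}) inside the gap and $\psi\le C$ outside it. This proves (c). Since $|\gamma V'|\le C$, it also shows that $|V|\le C$ on $[1,\infty)$.

\emph{The lower bound.} For $l\ge2$ we have $V'(\gamma_l)=0$, so $\gamma_lG'(\gamma_l)\ge\lambda$. As $\psi\le C$, the frequencies outside $[\gamma_l/K,K\gamma_l]$ contribute at most $\lambda/2$ to (\ref{Gp}), for a suitable $K=K(\lambda)$. So $\psi\ge c$ somewhere in this interval. By (\ref{reg}) and (c), $\psi\ge c$ on all of $[1,\infty)$. This proves (b).

\emph{Decay of the tail.} By (b), $y^2$ and $I$ are comparable on $[1,\infty)$. For $\gamma\ge1$, let $J(\gamma)=\int_\gamma^\infty y^2\,d\omega/\omega$. Then
\[
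J(\gamma)\le C\int_\gamma^\infty I\,\frac{d\omega}\omega\le C\big[I(\gamma)+2y(\gamma)\,\nu\big((\gamma,\infty)\big)\big]\le Cy(\gamma)^2=-C\gamma J'(\gamma).
\]
So $J(\gamma)\le C\gamma^{-2\mu'}$ for some $\mu'>0$. Since $y(2\gamma)^2\log2\le J(\gamma)$, we get $y(\gamma)\le C\gamma^{-\mu'}$. By (\ref{tail}) this is the upper bound in (d).

\subsection{The exponent}

The rest of the proof uses an identity for $V$. Let $Z(\omega)=|y(\ii\omega)|^2$. Partial fractions give
\begin{equation}
Z(\omega)=\int L_\Gamma(\omega)\,d\tilde\nu(\Gamma),\qquad d\tilde\nu=2y(\Gamma)\,d\nu .
\label{Z}
\end{equation}
Since $Z(0)=1$, $\tilde\nu$ is a probability measure, and it has the same support as $\nu$. Also $Z$ decreases and $\omega^2Z$ increases. Introduce the Hilbert transform
\[
\mathcal Hf(\omega)=\frac{2\omega}\pi\int_0^\infty\frac{f(\omega')-f(\omega)}{\omega^2-\omega'^2}\,d\omega' .
\]
A direct integration gives $\mathcal HL_\Gamma=\Gamma\omega/(\Gamma^2+\omega^2)$. By (\ref{yS}) and (\ref{Z}), $\psi=\mathcal HZ/Z$.

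The function $\log y$ is analytic for $\re s\ge0$, vanishes at $0$, and grows at most logarithmically. Bode's gain--phase relation \cite{Bode}, and the Poisson formula for the bounded function $s^{-1}\log y(s)$, therefore give
\begin{equation}
\mathcal H\log Z=-2\arg y(\ii\omega),\qquad \log y(\gamma)=\frac2\pi\int_0^\infty L_\gamma\arg y(\ii\omega)\,\frac{d\omega}\omega .
\label{bode}
\end{equation}
With $E(r)=r-1-\log r$ we conclude that
\begin{equation}
V(\gamma)+\lambda\log\gamma=\frac1\pi\int_0^\infty L_\gamma F\,\frac{d\omega}\omega,\qquad
F(\omega)=\frac{2\omega}\pi\int_0^\infty\frac{E\big(Z(\omega')/Z(\omega)\big)}{\omega^2-\omega'^2}\,d\omega' .
\label{F}
\end{equation}
The integrands of $\mathcal HZ$ and $\mathcal H\log Z$ are nonnegative. So the expression for $F$, even with an absolute value inside the integral, is at most
\begin{equation}
\psi+2|\arg y(\ii\omega)|\le C\min(1,\omega).
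\label{abs}
\end{equation}

Put $z(\ell)=-\log Z(e^\ell)$, so that $0\le z'\le2$. For $h>0$ put $\Delta_h(\ell)=z(\ell)-z(\ell-h)$, which lies in $[0,2h]$. Then
\[
F(e^\ell)=\frac1\pi\int_0^\infty\frac{E(e^{\Delta_h(\ell)})-E(e^{-\Delta_h(\ell+h)})}{\sinh h}\,dh .
\]
Because $V$ is bounded, (\ref{F}) and (\ref{abs}) give $\int_0^\Lambda F(e^\ell)\,d\ell=\pi\lambda\Lambda+O(1)$ for $\Lambda\ge0$. We have $0\le E(e^{-\Delta_h})\le2h$. Replacing $\ell+h$ by $\ell$ in the second term thus changes its integral over $[0,\Lambda]$ by $O(h^2)$. Hence
\begin{equation}
\pi\lambda\Lambda+O(1)=\frac2\pi\int_0^\infty\frac{dh}{\sinh h}\int_0^\Lambda(\sinh\Delta_h-\Delta_h)\,d\ell .
\label{jensen}
\end{equation}
The function $\sinh\Delta-\Delta$ is convex for $\Delta\ge0$. Bound it from below by its tangent at $\Delta=2\mu h$, and use
\[
\int_0^\Lambda\Delta_h\,d\ell=h\,[z(\Lambda)-z(0)]+O(h^2),\qquad
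\frac2\pi\int_0^\infty\frac{\sinh2\mu h-2\mu h}{\sinh h}\,dh=\tan\pi\mu-\pi\mu=\pi\lambda .
\]
Then (\ref{jensen}) becomes
\[
\big[z(\Lambda)-z(0)-2\mu\Lambda\big]\int_0^\infty\frac{h\,(\cosh2\mu h-1)}{\sinh h}\,dh\le C .
\]
All the integrals converge because $2\mu<1$. Thus $Z(\omega)\ge c\,\omega^{-2\mu}$ for $\omega\ge1$, and so $y(\gamma)\ge c\,\gamma^{-\mu}$. With (\ref{tail}), this completes the proof of (d).

\subsection{Uniqueness}

We use a monotonicity argument in the style of Lasry and Lions \cite{LL}, applied to the reweighted measures $\tilde\nu$. Let $\nu_1$ and $\nu_2$ be two limit points. Each $\tilde\nu_j$ is a probability measure carried by the maximizers of $V_j$. By (\ref{Z}) and (\ref{F}),
\begin{equation}
0\le\int(V_1-V_2)\,d(\tilde\nu_1-\tilde\nu_2)=\frac1\pi\int_0^\infty(F_1-F_2)(Z_1-Z_2)\,\frac{d\omega}\omega .
\label{mono}
\end{equation}
Insert the formula for $F_j$. The double integral converges absolutely, by (\ref{abs}) and the bound $Z_j(\omega)\le C\omega^{-2\mu'}$. We may therefore pair $(\omega,\omega')$ with $(\omega',\omega)$.

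For $\omega'<\omega$, write $\zeta_j=Z_j(\omega)$ and $r_j=Z_j(\omega')/Z_j(\omega)>1$. The right side of (\ref{mono}) equals
\[
\frac2{\pi^2}\iint_{\omega'<\omega}\frac{\mathcal N}{\omega^2-\omega'^2}\,d\omega\,d\omega',
\]
where
\begin{align*}
\mathcal N&=[E(r_1)-E(r_2)](\zeta_1-\zeta_2)-[E(1/r_1)-E(1/r_2)](r_1\zeta_1-r_2\zeta_2)\\
&=\int_{r_2}^{r_1}\frac{r-1}{r^2}\,\big[(r-r_1)\zeta_1-(r-r_2)\zeta_2\big]\,dr .
\end{align*}
This is negative unless $r_1=r_2$. So (\ref{mono}) forces $Z_1/Z_2$ to be constant, and the constant is $1$ because $Z_j(0)=1$. By (\ref{bode}), $y_1=y_2$. A measure is determined by its Stieltjes transform, so $\nu_1=\nu_2$.

All the subsequences of Section~\ref{limit} therefore have the same limit. This proves (a) and completes the proof of Theorem~\ref{th2}. \qed

\subsection{Discussion}

Eq.~(\ref{Gp}) explains the $1/f$ law. The marginal gain from increasing $\log\Gamma$ is the price variance per logarithmic band of frequencies near $\Gamma$. The marginal cost is $\lambda$, plus a term between $0$ and $1$ for the extra precision that a faster player must buy. These balance at every occupied rate, and (\ref{arb}) and (\ref{gap}) show that the occupied rates neither stop nor leave large gaps.

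Without the restriction $\Gamma\ge1$, the pure power $Z=\omega^{-2\mu}$ gives $F\equiv\pi\lambda$ and $\omega S=\tan\pi\mu$. Formally it makes every rate equally good. This suggests that $\mu$ is the exact tail exponent of $\nu$, and that $\omega S(\omega)\to\tan\pi\mu$. We have proved only the bounds of Theorem~\ref{th2}.

\section{Conclusions}

We have studied the meta-game proposed in \cite{MZ} for quadratic utilities, independent noises and a logarithmic cost of speed. Equal temperatures would make speed worthless, but in the Cournot game they do not survive when speed is cheap or the players are many. Among players on one time scale, the coldest has an incentive to become faster and colder still. With cheap speed this separates all the players. With many firms and an entropic cost of precision it gives a heavy tailed distribution of rates and a $1/f$ price spectrum, whatever the cost of speed. The broad distributions of time scales set aside in \cite{MZ} thus arise in equilibrium, here with the tail on the fast side.

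Several points remain open. For $B_{0,2}\neq0$ we have shown that the hierarchy is an equilibrium, but not that it is the only one. At fixed $\lambda$ and large $n$ we do not know whether an equilibrium in pure strategies exists. A common noise would give speed a direct value, and non-quadratic utilities would let a player's noise shift the mean actions of the others. Neither effect is covered by our results.

\begin{thebibliography}{99}

\bibitem{MZ} Marsili, M. and Y.-C. Zhang, (1998), \emph{Stochastic dynamics in game theory}, arXiv:cond-mat/9801309.

\bibitem{MZ97} Marsili, M. and Y.-C. Zhang, (1997), Physica A {\bf 245}, 181.

\bibitem{KN} Kolumbus, Y. and N. Nisan, (2021), \emph{How and why to manipulate your own agent: on the incentives of users of learning agents}, arXiv:2112.07640.

\bibitem{APPZ} Ashkenazi-Golan, G., E. Plumb, C. Possnig and Y. Zhang, (2026), \emph{Delegate pricing to algorithms: when slow and steady wins the race}, arXiv:2610.11675.

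\bibitem{vDW} van Damme, E. and J. W. Weibull, (2002), J. Econ. Theory {\bf 106}, 296.

\bibitem{HS} Hamilton, J. H. and S. M. Slutsky, (1990), Games Econ. Behav. {\bf 2}, 29.

\bibitem{HY} Huang, S. and B. Z. Yueshen, (2018), \emph{Speed acquisition}, working paper.

\bibitem{CDN} Crouzet, N., I. Dew-Becker and C. G. Nathanson, (2017), \emph{A model of multi-frequency trade}, working paper.

\bibitem{CK} Cugliandolo, L. F. and J. Kurchan, (1999), arXiv:cond-mat/9911086.

\bibitem{CCKM} Contucci, P., F. Corberi, J. Kurchan and E. Mingione, (2020), \emph{Stationarization and multithermalization in spin glasses}, arXiv:2012.03922.

\bibitem{DH} Dutta, P. and P. M. Horn, (1981), Rev. Mod. Phys. {\bf 53}, 497.

\bibitem{Granger} Granger, C. W. J., (1980), J. Econometrics {\bf 14}, 227.

\bibitem{Glick} Glicksberg, I. L., (1952), Proc. Amer. Math. Soc. {\bf 3}, 170.

\bibitem{Bode} Bode, H. W., (1945), \emph{Network Analysis and Feedback Amplifier Design}, Van Nostrand.

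\bibitem{LL} Lasry, J.-M. and P.-L. Lions, (2007), Jpn. J. Math. {\bf 2}, 229.

\end{thebibliography}
\end{document}
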